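# How Many Servers Match the Offline Revenue in Online Dial-a-Ride?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the revenue version of the Online Dial-a-Ride Problem, requests arrive over time in a weighted complete graph, and unit-capacity servers try to earn as much as possible before a known time limit. Call an upper bound on the edge weights a *segment*. Christman et al. showed that one online server can earn a fifth of the revenue of an offline server that stops two segments early. We ask how many online servers are needed to earn all of it.

We consider deterministic algorithms with unrestricted running time, and servers that cannot turn around on an edge. The offline servers stop $g$ segments early. For every fixed $g\ge 7/2$, we prove that $m$ online servers can match $h$ offline servers if and only if $m\ge 4h$. For $h\le m<4h$, the best competitive ratio is then $1+\Theta(4-m/h)$. For one offline server and any $g>1$, let $n=\lceil 1/(g-1)\rceil$. Fewer than $n$ servers achieve no bounded ratio, $n$ servers achieve ratio 5, and $n+4$ servers achieve ratio 1. Finally, on complete bipartite graphs with edge weights between $k$ and 1 segments, the best ratio is exactly $\max\{1,\frac{(1+k)h}{2km}\}$, provided that $k\ge 1/3$, $g\ge 5$ and $m\ge h$.

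## 1 Introduction

In the Online Dial-a-Ride Problem (OLDARP), a dispatcher receives requests for rides and sends servers to carry them out. A request has a *source*, a *destination* and a *release time*, before which the dispatcher knows nothing about it. In the variant we study, called ROLDARP, each request also has a *revenue*. A server carries one ride at a time, and the goal is to maximize the revenue of the rides completed within a time limit. This models a taxi or courier service that works a fixed shift and may receive more requests than it can serve.

Earlier work on ROLDARP measures the cost of not knowing the future as a fraction of revenue lost. An operator can also pay this cost in vehicles. We therefore ask: *how large must an online fleet be to earn, on every input, as much as a given offline fleet?*

It is not obvious that any fleet is large enough. An online server may have to return to the same place many times, while an offline server waits and collects everything in one visit. The online fleet also does not know which requests the offline fleet will decline.

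### 1.1 Related work

Feuerstein and Stougie [10] studied OLDARP with the goals of minimizing completion time and latency. Christman and Forcier [8] considered revenues on graphs with uniform edge weights. Christman et al. [7] gave the Segmented Best Path (SBP) algorithm for graphs whose edge weights are at most $T/f$, where $T$ is the time limit.

The work closest to ours is [5] (see also the journal version [6]). It shows that the optimal revenue of the last $2T/f$ time units cannot be approximated. Once this revenue is set aside, SBP has competitive ratio exactly 5, and no deterministic algorithm has ratio below 2. For complete bipartite graphs with minimum edge weight $kT/f$, it proves an upper bound of $\lceil 1/k\rceil$. These results concern a single server, as do the recent offline results of [1, 15]. Azar and Vardi [2] studied a related online problem in which each request has its own time window.

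Giving an online algorithm extra resources is a standard approach in scheduling [13]. Jaillet and Wagner [12] and Bonifaci and Stougie [3] applied it to online routing, where all requests must be served and the objective is a completion time. Frederickson and Wittman [11] studied faster servers for offline routing with time windows. We know of no earlier bound on the fleet size needed to match the offline revenue.

We use several known ideas. Serving a best route in each of a sequence of geometrically growing intervals is a standard method for minimizing latency [14]; our intervals shrink instead. Requesting again what the algorithm has just served is a familiar device in lower bounds for broadcast scheduling [4]. Our constant 4 is the optimal deterministic ratio for online bidding, and one step of our lower bound is a quantitative form of the argument in [9, Lemma 3].

### 1.2 Our results

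We compare $m$ online servers with $h$ offline servers that stop $g$ segments early, where a segment has length $T/f$. We call $g$ the *grace period*. The setting of [5] is $m=h=1$ and $g=2$. All our results concern deterministic algorithms in the model of Section 2.

Our main result is that, for every fixed $g\ge 7/2$, ratio 1 is achievable exactly when $m\ge 4h$. Our algorithm has ratio $\max\{1,4h/m\}$ for arbitrary revenues (Theorem 5). For $m<4h$, every algorithm has ratio $1+\Omega(4-m/h)$, even with uniform revenues and any fixed grace period (Theorem 7).

We also treat short grace periods, for $h=1$ and arbitrary revenues. The table gives the least number of online servers needed, where $n=\lceil 1/(g-1)\rceil$ (Theorems 1, 2, 5, 6 and 7).

| Grace period | For a bounded ratio | For ratio 1 |
|---|---|---|
| $g\le 1$ | no number suffices | no number suffices |
| $1<g<2$ | $n$ | between $\max\{n,4\}$ and $n+4$ |
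| $2\le g<7/2$ | 1 | 4 or 5 |
| $g\ge 7/2$ | 1 | 4 |

Thus, as soon as a fleet can guarantee any fraction of the optimal revenue, four more servers guarantee all of it.

Finally, we determine the optimal ratio on complete bipartite graphs for $k\ge 1/3$, $g\ge 5$ and $m\ge h$ (Section 5). For a single server it is $(1+k)/(2k)$, which is smaller than the bound $\lceil 1/k\rceil$ of [5] whenever $k<1$. With uniform revenues, this improvement costs only a larger additive constant. With nonuniform revenues it uses a grace period of five segments rather than two.

We do not determine the exact ratio on general graphs for $m<4h$, nor whether four servers suffice when $h=1$ and $g=2$.

## 2 Preliminaries

The input consists of a finite undirected complete graph with positive edge weights, an origin, a time limit $T$, and a finite sequence of requests. We take the segment $T/f$ as the unit of time, so every edge weight is at most 1. The graph, $T$, $g$, $m$ and $h$ are known in advance.

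A request $(s,d,t,p)$ becomes known at time $t\ge 0$. A server serves it by traversing the edge from $s$ to $d$, starting no earlier than $t$, and earns $p>0$. Each request is served at most once, and a server carries at most one request at a time. All servers start at the origin and move at unit speed. They may wait or change plans at nodes, but must finish any edge they enter. Our algorithms also obey the stronger rule of [5] that a server must complete any request it has decided to serve.

Let $H=T-g$. We write $\mathrm{OPT}$ for an optimal offline schedule of $h$ servers with time limit $H$, and $rev(\cdot)$ for revenue. An online algorithm $\mathrm{ON}$ with $m$ servers and time limit $T$ is *$c$-competitive* if
$$rev(\mathrm{OPT})\le c\cdot rev(\mathrm{ON})+b$$
on every instance, for some $b$ independent of the instance. The upper bounds in our theorems have $b=0$. The *remaining time* at time $t$ is $H-t$.

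A *route* is a sequence of requests. Its *length* is the time needed to serve them in order, starting at the first source and ignoring release times. Deleting a request never lengthens a route, since the ride can be replaced by an empty move.

Our algorithm follows a *timetable*. This is an unbounded sequence $0=x_0<x_1<\cdots$ together with a set of servers for each $j$. Decision $j$ takes place when the remaining time is $x_j$, so decisions with larger indices come first. A server's *allowance* at a decision is the time until its next decision (or until $T$, if it has none), minus 1.

> **Algorithm 1: Timetabled Best Path (TBP).**
>
> For each $j$ with $x_j\le H$, at time $H-x_j$:
>
> 1. Consider the released requests that have not yet been assigned.
> 2. Choose disjoint, possibly empty, routes of these requests, one for each server of decision $j$. Each route must have length at most its server's allowance, and the total revenue must be as large as possible.
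> 3. Assign the routes. Each server moves to the first source of its route, serves the route, and waits.

Moving to the first source takes at most one time unit, so every assigned request is served in time. We write $R_j$ for the set assigned at decision $j$, with $R_j=\emptyset$ if $x_j>H$. As in SBP, step 2 may take exponential time.

### 2.1 General lower bound

We first show that a short grace period requires many servers. For $m=1$, the theorem says that the two segments set aside in [5] cannot be shortened.

**Theorem 1.** *If $m(g-1)<1$, then no deterministic algorithm with $m$ servers has a bounded competitive ratio for nonuniform revenues, even when $h=1$.*

*Proof idea.* During the last time unit before $H$, the adversary releases requests of rapidly increasing revenue. Each one forces a server onto an edge of weight 1 within time $g-1$. The servers run out before the first of them arrives. The details are in Appendix 6.1.

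## 3 Nonuniform revenues

In this section revenues are arbitrary. An algorithm that is $c$-competitive for some grace period remains so for any longer one. When $n=\lceil 1/(g-1)\rceil$, we may therefore assume that $g=1+\varepsilon$, where $\varepsilon=1/n$. A server whose last decision is at remaining time $x$ then has allowance $x+\varepsilon$ at that decision.

### 3.1 Upper bound with the fewest servers

The fleet size in Theorem 1 is tight. The proof adapts the accounting used for SBP in [5].

**Theorem 2.** *Let $h=1$ and $g>1$. With $n=\lceil 1/(g-1)\rceil$ servers and a suitable timetable, TBP is 5-competitive.*

*Proof.* For $1\le i<n$, server $i$ has a single decision, at remaining time $(i-1)\varepsilon$, with allowance $i\varepsilon$. Server $n$ has decisions at remaining times $1-\varepsilon,\,3-\varepsilon,\,5-\varepsilon,\ldots$, each with allowance 1.

Let $U_j$ be the set of requests that TBP never serves and that $\mathrm{OPT}$ starts at a remaining time in $[x_j,x_{j+1})$. All of them are available at decision $j$.

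If decision $j$ belongs to a server $i<n$, then $U_j$ is a route of length at most $i\varepsilon$. Hence $rev(U_j)\le rev(R_j)$.

Otherwise the start times of $U_j$ lie in two intervals of length 1. In each interval, all requests but the last form a route of length at most 1, and so does the last request alone. Hence $rev(U_j)\le 4\,rev(R_j)$.

Adding the requests that both schedules serve gives $rev(\mathrm{OPT})\le 5\,rev(\mathrm{TBP})$. ∎

### 3.2 Matching the optimal revenue

The last step above uses a whole copy of the algorithm's revenue to pay for requests that both schedules serve. Such an argument cannot give ratio 1. To avoid this, we use the fact that requests the algorithm serves early still lie on the rest of the optimal schedule. They therefore fit on the same routes as the requests the algorithm is about to miss, and one comparison pays for both.

**Lemma 3.** *Suppose that, for every $j$ and every $h$ disjoint routes of length at most $x_{j+1}$, the servers of decision $j$ can collect at least a $1/c$ fraction of the revenue of these routes within their allowances. Then $rev(\mathrm{OPT})\le c\cdot rev(\mathrm{TBP})$.*

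*Proof.* Let $O_j$ be the set of requests that $\mathrm{OPT}$ starts at a remaining time in $[x_j,x_{j+1})$. These sets partition the requests of $\mathrm{OPT}$. Define
$$C_j=\Big(O_j\setminus\bigcup_{i>j}R_i\Big)\ \cup\ \Big(R_j\cap\bigcup_{i<j}O_i\Big).$$
If $x_j>H$, then $C_j$ is empty. Otherwise every request of $C_j$ is released and unassigned when decision $j$ begins.

Moreover, $\mathrm{OPT}$ serves all of $C_j$ within its last $x_{j+1}$ time units. So $C_j$ consists of $h$ routes of length at most $x_{j+1}$. By the hypothesis and the choice of $R_j$,
$$rev(C_j)\le c\cdot rev(R_j).$$

Now take any request of $O_j$. If it lies in $R_i$ for some $i>j$, then it lies in $C_i$. Otherwise it lies in $C_j$. The sets $C_j$ thus cover the requests of $\mathrm{OPT}$, and summing over $j$ proves the lemma. ∎

To apply Lemma 3, we must divide a route among servers without cutting a ride.

**Lemma 4.**

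*(a) If $\ell_1,\ldots,\ell_r\ge 1$, then a route of length at most $1+\sum_i(\ell_i-1)$ can be split into $r$ routes of lengths at most $\ell_1,\ldots,\ell_r$.*

*(b) A route of length at most $2\ell$ can be split into three routes of lengths at most $\ell$, $\ell$ and $1$.*

*Proof.* Run the route from time 0 without waiting.

For (a), let $b_i=\sum_{j\le i}(\ell_j-1)$. For $i<r$, the $i$-th part consists of the requests started in $[b_{i-1},b_i)$, and the last part takes the rest. The $i$-th part starts no earlier than $b_{i-1}$ and ends by $b_i+1=b_{i-1}+\ell_i$.

For (b), take the requests completed by time $\ell$, and those started at time $\ell$ or later. At most one request is left. ∎

**Theorem 5.** *Let $g\ge 7/2$. With a suitable timetable, TBP is $\max\{1,4h/m\}$-competitive. In particular, $4h$ online servers earn at least $rev(\mathrm{OPT})$.*

*Proof.* We may assume $g=7/2$ and $m\le 4h$. Let $x_j=7(2^j-1)$, and let every server take part in every decision. The allowance at decision $j$ is $\ell=7\cdot 2^{j-1}-1$, including when $j=0$. We have
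$$1+4(\ell-1)=7\cdot 2^{j+1}-7=x_{j+1}.$$
By Lemma 4(a), any $h$ routes of length at most $x_{j+1}$ split into $4h$ routes of length at most $\ell$. The best $m$ of these carry at least an $m/(4h)$ fraction of the revenue. Now apply Lemma 3. ∎

For shorter grace periods we stagger the final decisions.

**Theorem 6.** *Let $h=1$, $g>1$ and $n=\lceil 1/(g-1)\rceil$. With $n+4$ servers and a suitable timetable, TBP earns at least $rev(\mathrm{OPT})$. In particular, five servers suffice when $g=2$.*

*Proof.* We use the following timetable, listed from the last decision backward.

| Remaining time $x$ | Servers and their allowances | Route length they can share |
|---|---|---|
| $(i-1)\varepsilon$, for $1\le i<n$ | server $i$: $i\varepsilon$ | $i\varepsilon$ |
| $1-\varepsilon$ | servers $n,n+1,n+2$: $1$ each | $2$ |
| $2$ | servers $n+3,n+4$: $2+\varepsilon$ each; server 1: $1$ | $4+2\varepsilon$ |
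| $4+2\varepsilon$ | servers $1,n+3,n+4$: $1+2\varepsilon$ each; the other $n+1$: at least $2+3\varepsilon$ each | $n+5+9\varepsilon$ |
| $9+5\varepsilon$ | all servers: $4+3\varepsilon$ each | $16+3(n+4\varepsilon)$ |
| $28,56,112,\ldots$ | all servers: at least $x/2-1$ each | $5x/2-9$ |

The last decision of server 1 is at remaining time 0, also when $n=1$. This gives its allowance in the third row.

In the last column, the first row is immediate, the next two follow from Lemma 4(b), and the last three follow from Lemma 4(a). The final row uses $n+4\ge 5$.

Since $n+4\varepsilon=n+4/n\ge 4$, the entries in the fourth and fifth rows are at least $9+5\varepsilon$ and $28$, respectively. Also, $5x/2-9\ge 2x$ for $x\ge 28$. So the servers of each decision $j$ can share any route of length at most $x_{j+1}$, and Lemma 3 applies with $c=1$. ∎

## 4 Uniform revenues

We now show that the factor 4 in Theorem 5 cannot be lowered. This holds even if all revenues are equal, the weights satisfy the triangle inequality, and $\mathrm{OPT}$ serves every request.

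**Theorem 7.** *Let $m<4h$ and fix any $g\ge 0$. Even with uniform revenues, every deterministic algorithm has competitive ratio at least*
$$1+\frac{4-m/h}{5120}.$$

*Proof idea.* Requests arrive in bundles at sites that are far apart. The adversary reuses sites that the algorithm has already visited, and always releases as many bundles as $\mathrm{OPT}$ can accommodate.

Reading the instance backward, we find remaining times $x_0<x_1<\cdots$ such that about $hx_{i+1}$ recent bundles are waiting at remaining time $x_i$. Serving all of them would require, roughly,
$$x_1+\cdots+x_{i+1}\le (m/h)\,x_i\qquad\text{for all } i.$$
These are the inequalities of online bidding, and they cannot hold for long when $m/h<4$. Bundles grow as the time limit approaches, so the algorithm cannot recover by giving up a few early ones. The details are in Appendix 6.2.

We have not optimized the constant. Together, Theorems 5 and 7 show that the best ratio is $1+\Theta(4-m/h)$ for $g\ge 7/2$ and $h\le m<4h$. For small fleets, a variant of the construction gives better numbers. Its proof is also in Appendix 6.2.

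**Theorem 8.** *Let $h=1$ and fix any $g\ge 0$. Even with uniform revenues, every deterministic algorithm has ratio at least $5/4$ with two servers, and at least $28/27$ with three.*

## 5 Bipartite graphs

We turn to the problem ROLDARP-B of [5]. The graph is complete bipartite, with all sources on one side and all destinations and the origin on the other. Edge weights lie in $[k,1]$, where $0<k\le 1$. Let
$$c^*=\max\Big\{1,\ \frac{(1+k)h}{2km}\Big\}.$$
The next two theorems show that $c^*$ is the optimal ratio when $k\ge 1/3$, $g\ge 5$ and $m\ge h$. In particular, for such $k$ and $g$, a fleet twice as large as the offline fleet suffices for ratio 1.

### 5.1 Uniform revenue bipartite

**Theorem 9.** *Let $1/3\le k\le 1$ and $m\ge h$, and fix any $g\ge 0$. Even with uniform revenues, every deterministic algorithm for ROLDARP-B has competitive ratio at least $c^*$.*

*Proof idea.* All rides have length $k$, and the algorithm almost always needs an empty move of length 1 between rides. The adversary then releases requests that link the rides the algorithm has served. The result is a long route for $\mathrm{OPT}$ whose empty moves have length $k$. The details are in Appendix 6.3.

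### 5.2 Nonuniform revenue bipartite

Define the *size* of a request whose ride has length $\ell$ to be $1+\ell$, and its *density* to be its revenue divided by its size. We use the highest-density-first rule from scheduling, which we call HDF. Up to time $T-2$, whenever a server is free and some released request is unassigned, the server takes one of highest density. It is then occupied for a time equal to the size of that request, which is enough to reach and serve it.

**Theorem 10.** *For $0<k\le 1$, $g\ge 5$ and arbitrary revenues, HDF is $c^*$-competitive for ROLDARP-B.*

*Proof.* Fix $\theta>0$, and call a request *dense* if its density is at least $\theta$. The revenue of a schedule is the integral over $\theta$ of the total size of its dense requests. It therefore suffices to show that this total for $\mathrm{OPT}$ is at most $c^*$ times the total for HDF. This is clear if HDF serves every dense request released by time $H$, so assume it does not.

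Say that a request *waits* from its release time up to, but not including, the time at which it is assigned. Let $\tau\le H$ be the earliest time such that, at every moment of $[\tau,T-2]$, some dense request is waiting. Every dense request released before $\tau$ is assigned before $\tau$, and so is served by HDF. It remains to compare the dense requests released at $\tau$ or later.

During $[\tau,T-2]$ no server is idle, and every request assigned is one of these. Requests assigned earlier occupy their servers only until $\tau+2$. So the total size of these requests served by HDF is at least
$$m(T-4-\tau)\ge m(H-\tau+1).$$

An offline server makes an empty move of length at least $k$ between any two rides. Its rides within $[\tau,H]$ therefore satisfy $\sum(k+\ell)\le H-\tau+k$. Since $\ell\ge k$, we have $1+\ell\le\frac{1+k}{2k}(k+\ell)$. So the total size of these requests served by $\mathrm{OPT}$ is at most
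$$\frac{1+k}{2k}\,h\,(H-\tau+k)\le c^*\,m(H-\tau+1).\qquad ∎$$

A server completes at most $5/(2k)+1$ rides in five time units. With unit revenues and $m=h=1$, HDF therefore has ratio $(1+k)/(2k)$ with this additive term, even when there is no grace period.

## 6 Appendix

In the constructions below, the adversary acts at a given time before the algorithm does. Since the algorithm is deterministic, each construction defines a fixed instance.

### 6.1 Proof of the general lower bound

*Proof of Theorem 1.* Let $\varepsilon=\max\{g-1,0\}$. Choose $\eta>0$ such that $1/\eta$ is an integer and $m(\varepsilon+\eta)<1$. Let $H\ge 2$, and let $M\ge 2$ be large.

For each $\ell\in\{\eta,2\eta,\ldots,1\}$, the graph has $m+1$ pairs of nodes, each joined by an edge of weight $\ell$. The pairs are disjoint and avoid the origin. All other edges have weight 1.

Let $t_0=H-1$. At time $t_i$, the adversary picks a pair of weight $H-t_i$ such that no server is at, or on an edge leading to, either of its nodes. Each server rules out at most one pair, so this is possible. The adversary releases a request $r_i$ on this pair, with revenue $M^{i+1}$.

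To serve $r_i$, some server must reach the pair by time $T-(H-t_i)=t_i+g$. It must therefore enter an edge of weight 1 leading into the pair during $[t_i,t_i+\varepsilon]$.

If no server does so, the adversary stops. The algorithm then earns at most $\sum_{j<i}M^{j+1}\le 2M^i$. An offline server can wait at the source of $r_i$ and earn $M^{i+1}$ by time $H$.

Otherwise, let $d_i$ be the first time of such an entry. If $i<m$, let $t_{i+1}$ be the first time in $t_0+\eta\mathbb Z$ strictly after $d_i$. Then $t_i\le t_0+i(\varepsilon+\eta)<H$ for all $i\le m$, so the required pairs exist.

If the adversary never stopped, we would have
$$d_0<d_1<\cdots<d_m\le d_0+m(\varepsilon+\eta)<d_0+1.$$
These $m+1$ entries onto edges of weight 1 would need $m+1$ different servers. So the adversary stops at some $i\le m$. Since $M$ is arbitrary, no ratio and additive constant suffice. ∎

### 6.2 Proofs for uniform revenues

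Theorems 7 and 8 use the same adversary. Its parameters are a large integer $X$, a weight $D<1$, and the sizes of its bundles.

**The graph.** There are $hX+m$ *sites* and a separate origin. A site is a pair of nodes joined by an edge of weight $\eta\le D$. All other edges have weight $D$. Let $H=X+m$.

A *bundle* is a set of identical unit-revenue requests on the edge of one site, released together. It is *open* until an online server starts one of its requests, which *closes* it. At most $hX^2$ bundles will be released. We choose $\eta$ so small that $2\eta$ times the largest possible number of requests is at most $1-D$. A server can then reach any site and serve all its released requests in one time unit.

**The releases.** Steps are numbered downward from $X-1$, and step $x$ occurs at time $X-1-x$. Let $P(z)$ be the number of currently open bundles that were released at steps numbered less than $z$. At step $x$, the adversary releases as many bundles as possible subject to
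$$P(z)\le hz\qquad\text{for all integers } z \text{ with } x<z\le X.\tag{1}$$
Each new bundle adds 1 to every left-hand side, so afterwards some inequality is tight. Let $Z(x)$ be the smallest tight value of $z$.

Bundles are placed one at a time. A site is *available* if it has no open bundle and no online server is at its nodes or on its edge. By (1), an available site always exists. Each bundle goes to the available site that received a bundle most recently, with unused sites ranked last.

**Lemma 11.** *Whenever the adversary stops, the following hold.*

*(a) $\mathrm{OPT}$ serves every request.*

*(b) From step $x$ until time $T$, at most $m\big((x+1+m+g)/D+1\big)$ bundles are closed.*

*(c) $Z(x)\le Z(x+1)$ for any two consecutive steps.*

*Proof.* (a) We claim that, for each $z\le X$, at most $hz+m$ sites receive a bundle at steps numbered less than $z$. Consider the moment at which a site joins this set. Every site already in the set is unavailable, since it would otherwise have been preferred. At most $m$ of them hold a server. Each of the others holds an open bundle counted by $P(z)$, and so does the new site. The claim now follows from (1).

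Number the used sites $p=1,2,\ldots$ by their last release, latest first. If the last release at site $p$ is at step $x$, the claim gives $p\le h(x+1)+m$. Hence
$$H-\lceil p/h\rceil\ge H-(x+1+m)=X-1-x.$$
So site $p$ can be cleared in the time unit that begins at $H-\lceil p/h\rceil$. Each time unit receives at most $h$ sites.

(b) Between two closings, a server traverses an edge of weight $D$. This is clear if the closings are at different sites. If they are at the same site, then the second bundle was released after the first was closed, at a time when the server was elsewhere. The time from step $x$ to $T$ is $x+1+m+g$, which gives the bound.

(c) Let $z=Z(x+1)$, and suppose that $q$ of the bundles counted by $P(z)$ are closed between the two steps. When step $x$ begins, inequality (1) has slack exactly $q$ at $z$, and slack at least $q$ at every larger value. So the minimum slack is attained at some value not exceeding $z$, and that value becomes tight. ∎

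**The chain.** Let $x_0$ be the last step played. Define $x_{i+1}=Z(x_i)$ until reaching $x_L=X$. For $0\le i<L$, let $S_i$ be the set of bundles counted by $P(x_{i+1})$ just after the releases of step $x_i$. Then:

- $|S_i|=hx_{i+1}$.
- The bundles of $S_i$ are released at steps in $[x_i,x_{i+1})$, so the sets $S_i$ are disjoint.
- No bundle of $S_0\cup\cdots\cup S_i$ is closed before step $x_i$.

*Proof of Theorem 7.* Let $\sigma=(4+m/h)/2$ and $\beta=2/\sqrt\sigma-1$. Then $0<\beta<1$, and
$$\beta=\frac{4-\sigma}{\sqrt\sigma\,(2+\sqrt\sigma)}\ge\frac{4-\sigma}{8}=\frac{4-m/h}{16}.\tag{2}$$

Choose $D<1$ with $m/D<\sigma h$. By Lemma 11(b), there is an integer $x_{\min}\ge 1$, independent of $X$, such that for all $x\ge x_{\min}$,
$$\text{at most }\sigma hx\text{ bundles are closed from step }x\text{ on.}\tag{3}$$
Choose $X\ge 16^{5/(2\beta)}x_{\min}$, and let $M$ be a multiple of $X!$. A bundle released at step $x$ has $M/x$ requests. The adversary stops after the first step $x$ at which $Z(x)>8x$ or $x=x_{\min}$.

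We first bound the algorithm's revenue. The stopping rule gives $x_{i+1}\le 8x_i$ for $i\ge 1$. The adversary does not stop at its first step, so Lemma 11(c) gives $x_1\le Z(x_0+1)\le 8(x_0+1)\le 16x_0$.

By (3), at most $4hx_{i+1}$ of the bundles released at steps in $[x_i,x_{i+1})$ are ever closed. Each has at most $M/x_i$ requests. Therefore
$$rev(\mathrm{ON})\le 64hML.\tag{4}$$

Next we bound its loss. Let $\delta_i$ be the fraction of $S_i$ that is never closed. Each bundle of $S_i$ has at least $M/x_{i+1}$ requests, so by Lemma 11(a),
$$rev(\mathrm{OPT})-rev(\mathrm{ON})\ge hM\sum_{i<L}\delta_i.\tag{5}$$

Define $\alpha_i$ so that exactly $\alpha_ihx_i$ bundles of $S_0\cup\cdots\cup S_{i-1}$ are eventually closed. Then $\alpha_0=0$, and
$$\alpha_{i+1}x_{i+1}=\alpha_ix_i+(1-\delta_i)x_{i+1}.$$
By (3), we have $\alpha_{i+1}x_{i+1}\le\sigma x_i$. Thus every $\alpha_i$ lies in $[0,\sigma]$, and $x_i/x_{i+1}\ge\alpha_{i+1}/\sigma$. Substituting gives
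$$\delta_i\ge 1-\alpha_{i+1}+\frac{\alpha_i\alpha_{i+1}}{\sigma}.$$

We claim that
$$3\delta_i\ge\beta+\frac{\alpha_i-\alpha_{i+1}}{\sigma}.\tag{6}$$
If $\alpha_{i+1}<1/3$, then $3\delta_i\ge 2\ge\beta+1$, and (6) holds. Otherwise
$$3\delta_i\ge\frac{\delta_i}{\alpha_{i+1}}\ge\Big(\frac1{\alpha_{i+1}}+\frac{\alpha_{i+1}}{\sigma}-1\Big)+\frac{\alpha_i-\alpha_{i+1}}{\sigma},$$
and the term in parentheses is at least $\beta$ by the AM–GM inequality.

Summing (6) yields $3\sum_i\delta_i\ge L\beta-1$. There are two cases, according to why the adversary stopped.

*Case 1: $x_1>8x_0$.* By (3), fewer than half of the bundles of $S_0$ are closed. So $2\delta_0\ge 1$, and $5\sum_i\delta_i\ge L\beta$.

*Case 2: $x_0=x_{\min}$.* Then $X\le 16^Lx_{\min}$, so $L\beta\ge 5/2$. Hence $L\beta-1\ge\frac35L\beta$, and again $5\sum_i\delta_i\ge L\beta$.

In both cases, (4) and (5) give, for every $c\ge 1$,
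$$rev(\mathrm{OPT})-c\cdot rev(\mathrm{ON})\ge hML\Big(\frac\beta5-64(c-1)\Big).$$
If $c<1+\beta/320$, the right-hand side grows without bound with $M$. The theorem now follows from (2). ∎

*Proof of Theorem 8.* Let every bundle be a single request, let $D=1-1/X$, and play all steps down to $x_0=0$. By Lemma 11(b), at most $mx+C$ bundles are closed from step $x$ on, where $C$ does not depend on $X$. In particular, $rev(\mathrm{ON})\le mX+C$.

Let $u$ be the number of bundles that are never closed, so $rev(\mathrm{OPT})\ge rev(\mathrm{ON})+u$. Set $x_j=0$ for $j<0$. Counting the bundles of $S_0\cup\cdots\cup S_{j-1}$ gives
$$\sum_{i\le j}x_i\le u+C+mx_{j-1}\qquad\text{for all }j\le L,\tag{7}$$
where the inequality is trivial for $j\le 0$.

For $m=2$, add (7) for $j=L$ and $j=L-1$. The terms in $x_{L-1}$ and $x_{L-2}$ cancel, leaving $X\le 2(u+C)$.

For $m=3$, add (7) for $j=L,L-1,L-2,L-3$ with multipliers $1,2,3,3$. Both sides contain $3x_{L-1}+6x_{L-2}+9x_{L-3}+9x_{L-4}$, leaving $X\le 9(u+C)$.

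As $X\to\infty$, we obtain the lower bounds $1+1/4$ and $1+1/27$. ∎

### 6.3 Proof for bipartite graphs

*Proof of Theorem 9.* No ratio below 1 is possible, since there are instances of arbitrarily large revenue in which $\mathrm{OPT}$ serves every request. It remains to prove the lower bound $c=(1+k)h/(2km)$. Our assumptions give $c\le 2$.

Let $\Delta$ be a large integer, and let $H=\Delta^2$. For $1\le j\le\Delta$, *round* $j$ is the interval $[(j-1)\Delta,j\Delta)$. Let $N$ be an integer larger than $m(T/k+1)$, so that the algorithm starts fewer than $N$ requests in total.

The graph is built from *potential requests*. Each has its own source and its own destination, joined by an edge of weight $k$. They are arranged in levels.

- Level 0 has $N$ potential requests.
- For $1\le j<\Delta$, level $j$ has $N$ *connectors* for each ordered pair $(r,r')$ of distinct potential requests from lower levels. The source of such a connector is joined to the destination of $r$, and its destination to the source of $r'$, by edges of weight $k$.

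All other edges between the two sides have weight 1.

Level 0 is released at time 0. For $1\le j<\Delta$, let $r_1,\ldots,r_{a_j}$ be the requests that the algorithm starts in round $j$. They have levels below $j$. At time $j\Delta$, the adversary releases all level-$j$ connectors of each pair $(r_i,r_{i+1})$. Every request has revenue 1.

A connector is released only after the round in which the two requests of its pair were started. So two requests started in the same round are never joined by an edge of weight $k$. An indirect path from a destination to a source has at least three edges, and hence length at least $3k\ge 1$. Consecutive starts by one server within a round are therefore at least $1+k$ apart. This gives
$$a_j\le m\Big(\frac{\Delta}{1+k}+1\Big),\qquad\text{and so}\qquad c\,a_j\le\frac{h\Delta}{2k}+2m.\tag{8}$$

For each pair $(r_i,r_{i+1})$, choose a released connector $u_i$ that the algorithm never starts. If $a_j\ge 1$, then $r_1,u_1,r_2,\ldots,r_{a_j}$ is a route of $2a_j-1$ requests in which every ride and every empty move has length $k$. The routes from different rounds are disjoint.

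During round $j+1$, each offline server can move to any source on this route and serve up to $\lfloor(\Delta-1)/(2k)\rfloor$ consecutive requests. By (8) and $c\le 2$, the offline servers together earn at least
$$\min\Big\{2a_j-1,\ h\Big\lfloor\frac{\Delta-1}{2k}\Big\rfloor\Big\}\ge c\,a_j-O(1)$$
in that round. Here and below, the hidden constants do not depend on $\Delta$.

The algorithm starts $O(\Delta)$ requests during the last round and the grace period. Summing over the other rounds gives
$$rev(\mathrm{OPT})\ge c\cdot rev(\mathrm{ON})-O(\Delta).$$
We also have $rev(\mathrm{OPT})\ge\lfloor\Delta^2/2\rfloor$, using level 0 alone. Letting $\Delta\to\infty$ rules out every ratio below $c$, with any additive constant. ∎
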